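\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Extremal Moments of Matrix Sums under Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among sums of $n$ independent symmetric variables in $[-1,1]$ with total variance $v$, the even moments are largest for identically distributed three-point summands. We ask what replaces this rule when the summands are Hermitian matrices and the moment is bounded in the semidefinite order. For $k$-wise independent, symmetrically distributed contractions and even $d\le k$ with $v+d/2\le n+1$, we find the optimal dimension-free bound on the $d$-th moment exactly. For $d\ge4$ it lies strictly between the three-point moment and the symmetrized Poisson moment. For Rademacher series the scalar rule survives: equal scalar coefficients are extremal for every $n$ and every even $d\le k$. This determines the best constant in the $n$-term noncommutative Khintchine inequality, for even Schatten exponents $d$, up to a factor $2^{1/d}$.
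\end{abstract}

\section{Introduction}

\subsection{Motivation}

Under $k$-wise independence, the standard route to concentration goes through moments of order $d\le k$ \cite{SSS,BR}. Skorski \cite{Sko} found their worst case for bounded summands with a variance budget. His central lemma, \emph{IID majorization}, says that if $X_1,\dots,X_n\in[-1,1]$ are independent and symmetric with total variance $v$, then for even $d$
\begin{equation}\label{eq:iid}
\E\Big(\sum_i X_i\Big)^d\le \E\Big(\sum_i Z_i\Big)^d,\qquad
Z_i\ \text{i.i.d.},\quad \Pr[Z_i=\pm1]=\frac v{2n},\quad \Pr[Z_i=0]=1-\frac vn .
\end{equation}
The proof expands the moment in elementary symmetric polynomials of the variances and applies Maclaurin's inequality.

Sketching and sampling algorithms often use limited independence to sum \emph{matrices}. The hypotheses of \eqref{eq:iid} make sense for matrices, but its proof does not carry over. The variances no longer commute, and the natural matrix form of Maclaurin's inequality, conjectured in \cite{RR}, is false \cite{LL,DS}. This leaves the following question.

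\begin{framed}
\noindent Let $S$ be a sum of $n$ Hermitian random matrices that are $k$-wise independent, symmetrically distributed and of norm at most $1$, with $\sum_i\E X_i^2\preceq vI$. What is the smallest $C$ such that $\E S^d\preceq CI$ in every dimension? Is it the scalar value \eqref{eq:iid}?
\end{framed}

A bound in the semidefinite order controls $\E\|S^{d/2}u\|^2$ for every vector $u$, with no dimensional factor. Taking its trace gives a tail bound for $\|S\|$.

\subsection{Our Contribution}

We prove the following.
\begin{itemize}
\item We compute $C$ exactly when $v+d/2\le n+1$. This range contains all even $d\le n$ whenever the average variance $v/n$ is at most $1/2$.
\item In this range the scalar value is wrong for every even $d\ge4$, sometimes by a factor exponential in $n$.
\item For sums of fixed matrices with random signs, scalars are extremal for all $n$ and all even $d\le k$.
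\end{itemize}

Throughout, $d=2m\ge2$ is even and $v>0$. Matrices are Hermitian of arbitrary finite size, $\|\cdot\|$ is the operator norm, and $\preceq$ is the semidefinite order. We write $S=\sum_{i=1}^nX_i$, $V_i=\E X_i^2$ and $V=\sum_iV_i$.

\subsubsection{The Exact Bound for Symmetric Summands}

Put $c_j=\sqrt{\max(0,\,1-v/(n-j))}$ for $0\le j<n$, and $c_j=0$ for $j\ge n$. Define $F_t(a,b)$ for integers $a,b\ge0$ by $F_0=\mathbf 1_{(0,0)}$ and
\begin{equation}\label{eq:rec}
\begin{split}
F_{t+1}(a,b)={}&aF_t(a-1,b)+vF_t(a+1,b)\\
&+c_{a+b-1}\big[aF_t(a-1,b+1)+bF_t(a+1,b-1)\big].
\end{split}
\end{equation}
Terms with a negative index have coefficient zero and are omitted. Set
\[
W(n,v,d)=F_d(0,0).
\]

\begin{theorem}[Moments of Symmetric Matrix Sums]\label{thm:main}
Let $d\le k$ be even and $v+d/2\le n+1$. Suppose that
\begin{enumerate}
\item[(a)] $X_1,\dots,X_n$ are $k$-wise independent, $\|X_i\|\le1$, and $X_i$ has the same law as $-X_i$;
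\item[(b)] $V\preceq vI$.
\end{enumerate}
Then
\[
\E S^d\preceq W(n,v,d)\,\frac Vv\preceq W(n,v,d)\,I .
\]
The supremum of $\|\E S^d\|$ over all dimensions and all families satisfying (a) and (b) equals $W(n,v,d)$.
\end{theorem}

\begin{remark}[Small Orders]
The recursion gives $W(n,v,2)=v$ and
\[
W(n,v,4)=v+3v^2-\frac{v^2}{n},\qquad
W(n,v,6)=v(3v+c_0^2)^2+v^2(c_0+2c_1)^2+6v^3 .
\]
For comparison, the scalar maximum for $d=4$ is $v+3v^2-3v^2/n$.
\end{remark}

\begin{corollary}[Between Three-Point and Poisson]\label{cor:between}
Let $\Pi,\Pi'$ be independent Poisson variables with mean $v/2$.
\begin{enumerate}
\item[(i)] If $d\ge4$ is even and $v+d/2\le n+1$, then
$\E(\sum_iZ_i)^d<W(n,v,d)<\E(\Pi-\Pi')^d$.
\item[(ii)] If $d=n$ is even and $v=n/2$, then $W(n,v,d)\ge \dfrac{e^{0.03n}}{e\sqrt n}\,\E(\sum_iZ_i)^d$.
\item[(iii)] For every $n$ and every even $d\le k$, conditions (a) and (b) imply $\E S^d\preceq\E(\Pi-\Pi')^d\,V/v$. No smaller constant works for all $n$.
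\end{enumerate}
\end{corollary}

\begin{remark}[Why Matrices Do Better]
Think of applying the summands one after another to a fixed vector. For scalars, once $j$ different summands have acted, the others hold only the part $(n-j)v/n$ of the variance budget. A matrix summand can instead move the vector to a random direction in which its own variance is almost zero. In that direction the other $n-j$ summands can share the whole budget, taking $v/(n-j)$ each. Theorem~\ref{thm:main} shows that, in its range, this is the only advantage available.
\end{remark}

\subsubsection{The Exact Bound for Rademacher Series}

The mechanism just described needs random directions. If only the signs are random, it disappears. Let
\[
\kappa_{n,d}=\E\Big(\frac{\varepsilon_1+\dots+\varepsilon_n}{\sqrt n}\Big)^d
\]
for independent uniform signs $\varepsilon_i$.

\begin{theorem}[Equal Scalar Coefficients Are Extremal]\label{thm:signs}
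Let $A_1,\dots,A_n$ be fixed Hermitian matrices with $V=\sum_iA_i^2\preceq vI$. Let $\varepsilon_1,\dots,\varepsilon_n$ be $k$-wise independent uniform signs. For every even $d\le k$,
\[
\E\Big(\sum_i\varepsilon_iA_i\Big)^d\preceq\kappa_{n,d}\,v^{d/2-1}\,V .
\]
Equality holds when every $A_i$ equals $\sqrt{v/n}\,I$.
\end{theorem}

\subsubsection{Techniques}

We regard $S$ as a multiplication operator on vector-valued functions and split that space into levels. The usual next step is to bound each block of $S$ by its norm and multiply along paths. This yields Poisson and Gaussian constants, but misses the dependence on $n$, because the worst cases of different blocks are incompatible. We instead follow the vector $S^tu$ in a norm that changes with $t$.

\paragraph{A Time-Dependent Schur Test.}
Let $H=\bigoplus_{s\in\Sigma}H_s$ be an orthogonal sum, and let $S$ be a bounded self-adjoint operator on $H$. Let $J$ be a symmetric nonnegative matrix indexed by $\Sigma$, with finitely many nonzero entries in each row. Fix $o\in\Sigma$ whose row is nonzero, and put
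\[
f_t=J^te_o,\qquad \Lambda_t=\{s:f_t(s)>0\}.
\]
Then $\Lambda_t\subseteq\Lambda_{t+2}$, since a walk can begin by leaving $o$ and returning. In our applications $J$ describes the candidate extremizer.

\begin{lemma}[Weighted Norm Comparison]\label{lem:schur}
Let $u\in H$ be such that $S^tu$ is supported on $\Lambda_t$ for $1\le t\le m$. Suppose that for each $1\le t<m$, with $f=f_t$ and $g=f_{d-t-1}$,
\begin{equation}\label{eq:star}
2|\ip{\varphi}{S\psi}|\le\sum_{s\in\Lambda_t}\sum_{s'\in\Lambda_{t+1}}J(s,s')\left(\frac{g(s')}{f(s)}\|\psi_s\|^2+\frac{f(s)}{g(s')}\|\varphi_{s'}\|^2\right)
\end{equation}
for all $\psi$ supported on $\Lambda_t$ and $\varphi$ supported on $\Lambda_{t+1}$. Then
\[
\|S^mu\|^2\le\sum_{s\in\Lambda_1}\frac{f_{d-1}(s)}{f_1(s)}\|(Su)_s\|^2 .
\]
\end{lemma}

\paragraph{Monotonicity of Walk Counts.}
In both theorems, \eqref{eq:star} reduces to a monotonicity property of the scalar vectors $f_t$. This takes the place of Maclaurin's inequality. For signs it is an elementary fact about walks on the cube. For general symmetric summands it is the next estimate, which ensures that spending the whole variance budget is optimal at every step.

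\begin{lemma}[Growth Estimate]\label{lem:growth}
For all $t,a,b\ge0$,
\[
vF_t(a,b+1)\le\frac{t-a-2b}{2}\,F_t(a,b).
\]
\end{lemma}

\subsection{Related Work}

For scalars, the extremality of equal coefficients in Rademacher sums goes back to Efron and Eaton \cite{Efr,Eat}. Poisson extremizers are familiar from the sharp Rosenthal inequality \cite{FHJSZ}. The question studied here comes from the finite-$n$ statement \eqref{eq:iid} of \cite{Sko}.

For matrices, Buchholz \cite{Buc01,Buc05} proved the noncommutative Khintchine inequality for even $d$ with the Gaussian constant $(d-1)!!$. This is optimal as $n\to\infty$; see also \cite{Tro16}. The closest finite-$n$ analogue of Theorem~\ref{thm:signs} that we know is Lehner's norm inequality for $n$ free unitaries with operator coefficients \cite{Leh}. Matrix Bennett and Rosenthal inequalities appear in \cite{Tro12,JZ,MJCFT}, and bounds with the intrinsic dimension $\tr V/\|V\|$ in \cite{Min}. We are not aware of an earlier determination of the optimal constant, for a given number of summands, in either of our two settings.

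Splitting a multiplication operator into raising and lowering parts is a standard idea \cite{AB}. It was recently developed for matrix concentration by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW}. Heidary \cite{Hei} uses it for sparse embeddings with three-point entries, and his three levels and grading are the ones we use for general symmetric laws. Proposition~\ref{prop:centered} below is a direct application of this known method. What we add is the comparison \eqref{eq:star}, its verification under a matrix variance budget, and the matching construction.

\subsection{Applications}

\subsubsection{Tail Bounds under Limited Independence}

Since $\|S\|^d\le\tr S^d$, Theorem~\ref{thm:main} and Markov's inequality give, under the hypotheses of that theorem,
\[
\Pr[\|S\|\ge x]\le\frac{\tr V}{v}\cdot\frac{W(n,v,d)}{x^d}\qquad(x>0).
\]
The other rows of Table~\ref{tab} give tail bounds in the same way.

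\subsubsection{The Khintchine Constant for $n$ Terms}

\begin{corollary}\label{cor:schatten}
For Hermitian $A_1,\dots,A_n$, $k$-wise independent uniform signs and even $d\le k$,
\[
\E\tr\Big(\sum_i\varepsilon_iA_i\Big)^d\le2\kappa_{n,d}\,\tr\Big(\sum_iA_i^2\Big)^{d/2}.
\]
\end{corollary}

Scalars show that the constant is at least $\kappa_{n,d}$. So the best constant for the Schatten norm lies between $\kappa_{n,d}^{1/d}$ and $(2\kappa_{n,d})^{1/d}$. This improves on Buchholz's bound whenever $2\kappa_{n,d}<(d-1)!!$.

\subsubsection{Summands That Are Only Centered}

Without symmetry we obtain the best constant that does not depend on $n$.

\begin{proposition}\label{prop:centered}
Let $X_1,\dots,X_n$ be $k$-wise independent with $\E X_i=0$, $\|X_i\|\le1$ and $V\preceq vI$. Let $\Pi_v$ be Poisson with mean $v$. For even $d\le k$ we have $\E S^d\preceq\E(\Pi_v-v)^d\,V/v$. No smaller constant works for all $n$.
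\end{proposition}

For even $d\le n$ and $p\le1/2$, Skorski \cite{Sko} shows that the centered $L_d$ norm of $\mathrm{Binom}(n,p)$ is within absolute constant factors of $M(np,d)$, where
\[
M(v,d)=\begin{cases}\sqrt{dv}&\log(d/v)<2,\\ d/\log(d/v)&2\le\log(d/v)\le d,\\ v^{1/d}&d<\log(d/v).\end{cases}
\]
Passing to the Poisson limit, Proposition~\ref{prop:centered} gives $\|\E S^d\|^{1/d}=O(M(v,d))$. Thus his three-regime bound holds for matrices, with no dependence on the dimension.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Summands & $C$ & Range & Optimal\\
\hline
$\varepsilon_iA_i$ & $\kappa_{n,d}v^{d/2}$ & all $n$ & for each $n$\\
symmetric contractions & $W(n,v,d)$ & $v+d/2\le n+1$ & for each $n$\\
symmetric contractions & $\E(\Pi-\Pi')^d$ & all $n$ & as $n\to\infty$\\
centered contractions & $\E(\Pi_v-v)^d$ & all $n$ & as $n\to\infty$\\
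\hline
\end{tabular}
\caption{Bounds $\E S^d\preceq C\,V/v$ for $k$-wise independent summands with $V\preceq vI$ and even $d\le k$.}
\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Reduction to an Operator}

Each term in the expansion of $\E S^d$ involves at most $d\le k$ summands. We may therefore assume that the $X_i$ are fully independent. Realize them as the coordinates of a product space $\prod_i\Omega_i$, where $\Omega_i$ is a set of $D\times D$ matrices. Let $H=L^2(\prod_i\Omega_i;\mathbb C^D)$, on which $X_i$ and $S$ act by multiplication. For $u\in\mathbb C^D$, viewed as a constant function,
\begin{equation}\label{eq:basic}
\|S^mu\|^2=\ip{u}{\E S^d\,u},\qquad \|Su\|^2=\ip u{Vu}.
\end{equation}
The second identity uses $\E X_i=0$. If $\psi\in H$ does not depend on coordinate $i$, then
\begin{equation}\label{eq:free}
\|X_i\psi\|^2=\ip{\psi}{V_i\psi}.
\end{equation}

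\subsection{Three Levels}

For a symmetric law, $L^2(\Omega_i)$ is the orthogonal sum of the constants (level $0$), the odd functions (level $1$) and the even functions of mean zero (level $2$). Hence $\psi=\sum_\tau\psi_\tau$ over patterns $\tau\in\{0,1,2\}^n$. Multiplication by $X_i$ sends levels $0$ and $2$ of coordinate $i$ into level $1$, and level $1$ into levels $0$ and $2$. It preserves the levels of the other coordinates.

A pattern has \emph{type} $(a,b)$ if it contains $a$ ones and $b$ twos. Its \emph{grade} is $a+2b$. Let $H_{(a,b)}$ be the sum of the pattern spaces of type $(a,b)$. The operator $S$ changes the grade by $\pm1$.

\subsection{The Comparison Matrix}\label{sec:J}

Let $J$ be the symmetric matrix on pairs $(a,b)$ of nonnegative integers whose only nonzero entries, up to symmetry, are
\begin{equation}\label{eq:J}
J\big((a,b),(a+1,b)\big)=\sqrt{(a+1)v},\qquad
J\big((a,b+1),(a+1,b)\big)=c_{a+b}\sqrt{(a+1)(b+1)}.
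\end{equation}
We call these two edges the \emph{block} $(a,b)$. Each edge lies in exactly one block and changes the grade by one. With $o=(0,0)$, substitution in \eqref{eq:rec} shows that
\begin{equation}\label{eq:fF}
f_t(a,b)=\sqrt{\frac{v^{a+b}}{a!\,b!}}\;F_t(a,b),\qquad\text{so that}\qquad W(n,v,d)=f_d(o).
\end{equation}

Now assume $v+m\le n+1$. Then $m\le n$. For $j\le m-1$ put
\[
w_j=\sqrt{v/(n-j)}.
\]
We have $w_j\le1$ and $w_j^2+c_j^2=1$, and $c_j>0$ for $j\le m-2$.

For $t\le m$, the set $\Lambda_t$ consists of all types whose grade is at most $t$ and has the parity of $t$. Indeed, such a type $(a,b)$ is reached by first oscillating between $(0,0)$ and $(1,0)$, then moving to $(a+b,0)$, and finally using $b$ edges of the second kind. If $b\ge1$, these last edges carry the factor $c_{a+b-1}$, which is positive because $a+b\le m-1$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:schur}}

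Let $\psi^t=S^tu$ and
\[
N_t=\sum_{s\in\Lambda_t}\frac{f_{d-t}(s)}{f_t(s)}\|\psi^t_s\|^2 .
\]
Fix $1\le t<m$. The function $g=f_{d-t-1}$ is positive on $\Lambda_{t+1}$, because $d-t-1$ exceeds $t+1$ by a nonnegative even number. Apply \eqref{eq:star} with $\psi=\psi^t$ and
\[
\varphi_{s'}=\frac{g(s')}{f_{t+1}(s')}\,\psi^{t+1}_{s'}\qquad(s'\in\Lambda_{t+1}).
\]
The left side is $2N_{t+1}$. All neighbours of $\Lambda_t$ lie in $\Lambda_{t+1}$, and we have $Jg=f_{d-t}$ and $Jf_t=f_{t+1}$. So the right side is $N_t+N_{t+1}$. Hence $N_{t+1}\le N_t$, and $\|S^mu\|^2=N_m\le N_1$.\qed

\subsection{Proof of Lemma~\ref{lem:growth}}

We induct on $t$. The value $F_t(a,b)$ vanishes unless $t-a-2b$ is a nonnegative even number. So the right side of the lemma is always nonnegative, and the case $t=0$ is clear.

For the step from $t$ to $t+1$, put $h=(t+1-a-2b)/2$ and $j=a+b$. We may assume $h\ge1$, since otherwise $F_{t+1}(a,b+1)=0$. Write $F=F_t$. By \eqref{eq:rec},
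\begin{align*}
vF_{t+1}(a,b+1)={}&a\cdot vF(a-1,b+1)+v\cdot vF(a+1,b+1)\\
&+c_j\big[a\cdot vF(a-1,b+2)+b\cdot vF(a+1,b)\big]+c_j\,vF(a+1,b).
\end{align*}
Apply the induction hypothesis to the first four terms, and $c_j\le1$ to the last. This bounds the right side by
\begin{align*}
&h\,aF(a-1,b)+(h-1)\,vF(a+1,b)\\
&\qquad+c_j\big[(h-1)\,aF(a-1,b+1)+h\,bF(a+1,b-1)\big]+vF(a+1,b).
\end{align*}
The sequence $c_j$ is nonincreasing, so this is at most $hF_{t+1}(a,b)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}: the Upper Bound}

We verify \eqref{eq:star} for the decomposition into types and the matrix \eqref{eq:J}.

Fix a block $(a,b)$ with $j=a+b\le m-1$, and write
\[
s_0=(a,b),\qquad s_1=(a+1,b),\qquad s_2=(a,b+1),\qquad \alpha=\sqrt v,\qquad\gamma=c_j\sqrt{b+1}.
\]
Thus $J(s_0,s_1)=\sqrt{a+1}\,\alpha$ and $J(s_2,s_1)=\sqrt{a+1}\,\gamma$.

Consider all pairs $(i,\rho)$, where $i$ is a coordinate and $\rho$ is a pattern of type $(a,b)$ on the other $n-1$ coordinates. For $\ell\in\{0,1,2\}$, let $\psi^{[\ell]}$ be the element of $\bigoplus_{(i,\rho)}H$ whose $(i,\rho)$ entry is the component of $\psi$ with level $\ell$ at $i$ and pattern $\rho$ elsewhere. Let $T=\bigoplus_{(i,\rho)}X_i$, which is a self-adjoint contraction. Counting the choices of $i$ gives
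\begin{equation}\label{eq:count}
\|\psi^{[0]}\|^2=(n-j)\|\psi_{s_0}\|^2,\quad
\|\psi^{[1]}\|^2=(a+1)\|\psi_{s_1}\|^2,\quad
\|\psi^{[2]}\|^2=(b+1)\|\psi_{s_2}\|^2 .
\end{equation}
By \eqref{eq:free} and condition (b),
\begin{equation}\label{eq:budget}
\|T\psi^{[0]}\|^2=\sum_{\tau\text{ of type }s_0}\ \sum_{i:\tau_i=0}\ip{\psi_\tau}{V_i\psi_\tau}\le v\|\psi_{s_0}\|^2=w_j^2\|\psi^{[0]}\|^2 .
\end{equation}
Put $R(\psi)=\|T(\psi^{[0]}+\psi^{[2]})\|$.

\begin{claim}\label{cl:block}
Let $s_0\in\Lambda_r$ and $a+2b+2\le d-r$. If $\psi$ is supported on $\Lambda_r$, then
\[
R(\psi)^2\le\big(\alpha f_r(s_0)+\gamma f_r(s_2)\big)\left(\frac{\alpha\|\psi_{s_0}\|^2}{f_r(s_0)}+\frac{\gamma\|\psi_{s_2}\|^2}{f_r(s_2)}\right),
\]
where the last term is omitted if $f_r(s_2)=0$.
\end{claim}

\begin{proof}
If $f_r(s_2)=0$, then $\psi^{[2]}=0$ and the claim is \eqref{eq:budget}. Otherwise $a+2b+2\le\min(r,d-r)\le m$, so $j\le m-2$ and $c_j>0$. Write $w=w_j$, $c=c_j$, $Y_0=\|\psi^{[0]}\|$ and $Y_2=\|\psi^{[2]}\|$.

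Choose a unit vector $\zeta$ with $R(\psi)=\ip{T\zeta}{\psi^{[0]}+\psi^{[2]}}$. By \eqref{eq:budget}, the component of $T\zeta$ along $\psi^{[0]}$ has some length $x\le w$. Since $\psi^{[0]}\perp\psi^{[2]}$ and $\|T\zeta\|\le1$, its component along $\psi^{[2]}$ has length at most $\sqrt{1-x^2}$. Put
\[
p=\sqrt{n-j}\,f_r(s_0),\qquad q=\sqrt{b+1}\,f_r(s_2).
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
R(\psi)^2\le\big(xY_0+\sqrt{1-x^2}\,Y_2\big)^2\le\Big(x^2\frac pw+(1-x^2)\frac qc\Big)\Big(\frac{wY_0^2}{p}+\frac{cY_2^2}{q}\Big).
\end{equation}

We next show that $p/w\ge q/c$. By \eqref{eq:fF}, this is equivalent to
\[
vF_r(a,b+1)\le(n-j)\,c_j\,F_r(a,b).
\]
It follows from Lemma~\ref{lem:growth}, because
\[
\frac{r-a-2b}{2}\le m-1-(a+2b)\le m-1-j\le n-j-v\le\sqrt{(n-j)(n-j-v)}=(n-j)c_j .
\]
The third inequality is the hypothesis $v+m\le n+1$.

So the first factor on the right of \eqref{eq:cs} is nondecreasing in $x$. It is therefore at most its value at $x=w$, which is $wp+cq=\alpha f_r(s_0)+\gamma f_r(s_2)$. By \eqref{eq:count}, the second factor is the one in the claim.
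\end{proof}

Now fix $1\le t<m$, and let $f,g,\psi,\varphi$ be as in Lemma~\ref{lem:schur}. By the action of $X_i$ on levels,
\begin{equation}\label{eq:split}
\ip\varphi{S\psi}=\sum_{\text{blocks}}\Big(\ip{\varphi^{[1]}}{T(\psi^{[0]}+\psi^{[2]})}+\ip{T(\varphi^{[0]}+\varphi^{[2]})}{\psi^{[1]}}\Big).
\end{equation}

The first inner product vanishes unless $s_1\in\Lambda_{t+1}$. In that case $a+2b\le t\le m-1$, so Claim~\ref{cl:block} applies to $\psi$ with $r=t$. By \eqref{eq:count} and the inequality $2xy\le x^2+y^2$, twice the modulus of this inner product is at most
\begin{align*}
2\sqrt{a+1}\,\|\varphi_{s_1}\|\,R(\psi)\le\sqrt{a+1}\bigg[&\,g(s_1)\Big(\frac{\alpha\|\psi_{s_0}\|^2}{f(s_0)}+\frac{\gamma\|\psi_{s_2}\|^2}{f(s_2)}\Big)\\
&+\frac{\alpha f(s_0)+\gamma f(s_2)}{g(s_1)}\|\varphi_{s_1}\|^2\bigg].
\end{align*}
The right side is exactly the contribution of the pairs $(s,s')=(s_0,s_1)$ and $(s_2,s_1)$ to \eqref{eq:star}. The second pair is absent when $s_2\notin\Lambda_t$.

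The second inner product in \eqref{eq:split} vanishes unless $s_1\in\Lambda_t$. In that case $s_0,s_2\in\Lambda_{t+1}\subseteq\Lambda_{d-t-1}$ and $a+2b+2\le t+1$. So Claim~\ref{cl:block} applies to $\varphi$ with $r=d-t-1$. Repeat the last computation with $(\psi,f)$ and $(\varphi,g)$ exchanged. It bounds twice the modulus of this term by the contribution of $(s,s')=(s_1,s_0)$ and $(s_1,s_2)$.

Each pair $(s,s')$ with $J(s,s')>0$ is counted once, so \eqref{eq:star} holds. By Section~\ref{sec:J}, $S^tu$ is supported on $\Lambda_t$ for $t\le m$. Finally, $\Lambda_1=\{(1,0)\}$, $f_1(1,0)=\sqrt v$ and $f_d(o)=\sqrt v\,f_{d-1}(1,0)$. Lemma~\ref{lem:schur} and \eqref{eq:basic} now give
\[
\ip u{\E S^d\,u}\le\frac{W(n,v,d)}{v}\ip u{Vu}.
\]
This is the upper bound.\qed

\subsection{Proof of Theorem~\ref{thm:main}: the Extremal Construction}

Fix a large integer $N$. Let $K=\mathbb R^{2N+1}$ have the orthonormal basis $z,p_1,\dots,p_N,q_1,\dots,q_N$. Our matrices act on $K^{\otimes n}$. Call a factor of a basis tensor \emph{occupied} if it differs from $z$. Let $Q_{i,j}$ act on the factors other than $i$, as the projection onto the tensors with exactly $j$ of those factors occupied.

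Take independent uniform indices $r_i\in\{1,\dots,N\}$ and independent uniform signs $\varepsilon_i$. Put $\chi_{j,r}=w_jz+c_jq_r$, which is a unit vector for $j\le m-1$, and define
\[
X_i=\varepsilon_i\sum_{j=0}^{m-1}\big(p_{r_i}\chi_{j,r_i}^{\mathsf T}+\chi_{j,r_i}p_{r_i}^{\mathsf T}\big)\otimes Q_{i,j},
\]
where the bracket acts on factor $i$. These matrices are independent and symmetrically distributed. The square
\[
X_i^2=\sum_{j=0}^{m-1}\big(p_{r_i}p_{r_i}^{\mathsf T}+\chi_{j,r_i}\chi_{j,r_i}^{\mathsf T}\big)\otimes Q_{i,j}
\]
is a projection, so $\|X_i\|\le1$.

\emph{The variance.} We have $\|\E p_{r_i}p_{r_i}^{\mathsf T}\|=\|\E q_{r_i}q_{r_i}^{\mathsf T}\|=1/N$ and $\|\E q_{r_i}\|=N^{-1/2}$. Hence
\[
\Big\|V_i-\sum_{j=0}^{m-1}w_j^2\,zz^{\mathsf T}\otimes Q_{i,j}\Big\|\le2N^{-1/2}.
\]
The sum over $i$ of the main terms is diagonal. On a tensor with $j$ occupied factors it equals $(n-j)w_j^2=v$ if $j\le m-1$, and $0$ otherwise. Thus $V\preceq(v+2nN^{-1/2})I$.

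\emph{The moment.} Fix the outcome. Associate a unit tensor with each $\tau\in\{0,1,2\}^n$ by placing $z$, $\varepsilon_ip_{r_i}$ or $q_{r_i}$ in factor $i$, according as $\tau_i=0$, $1$ or $2$. These tensors are orthonormal and span an invariant subspace. Suppose that $j\le m-1$ of the factors other than $i$ are occupied. Then $X_i$ joins $\tau_i=0$ to $\tau_i=1$ with weight $w_j$, and $\tau_i=2$ to $\tau_i=1$ with weight $c_j$.

The normalized sums of the tensors of each type again span an invariant subspace. On it, for $j=a+b\le m-1$, the operator $S$ has the entries
\[
w_j\sqrt{(n-j)(a+1)}=\sqrt{(a+1)v}\qquad\text{and}\qquad c_j\sqrt{(a+1)(b+1)}
\]
on the two edges of block $(a,b)$. These are the entries \eqref{eq:J}. A closed walk of length $d$ from $o$ stays in grades at most $m$, so it uses only such blocks. Hence, for $u=z^{\otimes n}$ and every outcome,
\[
\ip u{S^du}=W(n,v,d).
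\]
Multiplying all $X_i$ by $(1+2nN^{-1/2}/v)^{-1/2}$ enforces (b). Letting $N\to\infty$ completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:between}}

Suppose that every $c_j$ is replaced by $1$ in \eqref{eq:rec}. Differentiation in $\theta$ shows that the solution then satisfies
\[
\sum_tF_t(a,b)\frac{\theta^t}{t!}=(\sinh\theta)^a(\cosh\theta-1)^b\,e^{v(\cosh\theta-1)},
\]
so $F_d(0,0)=\E(\Pi-\Pi')^d$. The quantity $W$ is a polynomial in the $c_j$ with nonnegative coefficients. It depends on $c_0<1$ when $d\ge4$. This proves the upper bound in (i).

As $n\to\infty$ with $v$ fixed, each $c_j$ tends to $1$, and so $W(n,v,d)\to\E(\Pi-\Pi')^d$. Appending zero summands and applying Theorem~\ref{thm:main} proves (iii).

For the lower bound in (i), run the proof of the upper bound of Theorem~\ref{thm:main} with $X_i=Z_i$ and $u=1$. Here $n\ge m\ge2$. At the step $t=1$, the block $(1,0)$ has
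\[
R(\psi)^2=\frac{(n-1)v}{n}\|\psi_{(1,0)}\|^2<v\|\psi_{(1,0)}\|^2 .
\]
Also $\varphi_{(2,0)}\ne0$, because it is a positive multiple of $\sum_{i<l}Z_iZ_l$. So \eqref{eq:star} is strict at this step. Hence $N_2<N_1$ and $\E(\sum_iZ_i)^d<W(n,v,d)$.

For (ii), keep only the walks along $b=0$. There $J$ is the Jacobi matrix of the Gaussian law with variance $v$. With $v=m=n/2$ this gives
\[
W\ge(d-1)!!\,v^m=d!\,2^{-m}\frac{m^m}{m!}\ge d!\,2^{-m}\frac{e^{n/2}}{e\sqrt m}.
\]
On the other hand, $Z_i$ is now the average of two independent signs. So $\E(\sum_iZ_i)^d\le d!\,\theta^{-d}\cosh(\theta/2)^{2n}$ for every $\theta>0$. At $\theta=\sqrt2$ this is at most $d!\,2^{-m}e^{0.47n}$.\qed

\subsection{Proof of Theorem~\ref{thm:signs}}

Rescale so that $v=n$. Expand $\psi=\sum_{B\subseteq[n]}\psi_B\prod_{i\in B}\varepsilon_i$, with $\psi_B\in\mathbb C^D$. Let $J$ be the adjacency matrix of the cube and $o=\emptyset$. Then $f_t(B)$ counts the walks of length $t$ from $\emptyset$ to $B$, and $S^tu$ is supported on $\Lambda_t$.

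The count depends only on $j=|B|$, and we write it as $f_t(j)$. Its exponential generating function is $\sinh^j\theta\,\cosh^{n-j}\theta$. For $j+2\le n$, the generating function of $f_t(j)-f_t(j+2)$ is therefore $\sinh^j\theta\,\cosh^{n-j-2}\theta$. Its coefficients are nonnegative, so
\begin{equation}\label{eq:cube}
f_t(j+2)\le f_t(j).
\end{equation}

Fix $t$ and let $f,g$ be as in Lemma~\ref{lem:schur}. Write each edge of the cube as $(B,B')$, with $|B|\equiv t\pmod2$. If it joins the sizes $j-1$ and $j$, put $\eta_j=f(B)g(B')$. The numbers $\eta_j$ and $\eta_{j+1}$ share their factor at size $j$. So \eqref{eq:cube} gives $\eta_1\ge\dots\ge\eta_n\ge0$. Consequently the alternating sums
\[
\mu_j=\eta_{j+1}-\eta_{j+2}+\eta_{j+3}-\cdots\quad(0\le j<n),\qquad\mu_n=0,
\]
are nonnegative. On every edge they satisfy $f(B)g(B')=\mu_{|B|}+\mu_{|B'|}$.

Put $x_B=\psi_B/f(B)$ on $\Lambda_t$ and $y_{B'}=\varphi_{B'}/g(B')$ on $\Lambda_{t+1}$, and let both vanish elsewhere. On an edge in direction $i$, the matrix $A_i$ can be moved to either side of the inner product. Hence
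\begin{align*}
2|\ip{\varphi_{B'}}{A_i\psi_B}|&=2(\mu_{|B|}+\mu_{|B'|})\,|\ip{y_{B'}}{A_ix_B}|\\
&\le\mu_{|B|}\big(\|A_ix_B\|^2+\|y_{B'}\|^2\big)+\mu_{|B'|}\big(\|x_B\|^2+\|A_iy_{B'}\|^2\big).
\end{align*}
Sum over all edges. Each vertex meets one edge in each direction, and $\sum_i\|A_ix\|^2\le n\|x\|^2$. So deleting the matrices $A_i$ from the right side can only increase the total. We obtain
\[
2|\ip\varphi{S\psi}|\le\sum_{(B,B')}f(B)g(B')\big(\|x_B\|^2+\|y_{B'}\|^2\big),
\]
which is \eqref{eq:star}.

Finally, $f_1(1)=1$ and $nf_{d-1}(1)=f_d(0)=n^m\kappa_{n,d}$. Lemma~\ref{lem:schur} and \eqref{eq:basic} give $\E S^d\preceq n^{m-1}\kappa_{n,d}V$, as required. The equality case is immediate.\qed

\subsection{Proof of Corollary~\ref{cor:schatten}}

Fix the dimension. Let $(A_i)$ maximize $\E\tr S^d$ on the compact set where $\tr V^m=1$, and call the maximum $\lambda$. By homogeneity, $(A_i)$ is a critical point of $\E\tr S^d-\lambda\tr V^m$. Differentiating in $A_i$ gives
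\[
\E[\varepsilon_iS^{d-1}]=\frac\lambda2\big(V^{m-1}A_i+A_iV^{m-1}\big).
\]
Multiply on the left by $A_i$ and sum over $i$:
\[
\E S^d=\frac\lambda2\Big(\sum_iA_iV^{m-1}A_i+V^m\Big)\succeq\frac\lambda2V^m .
\]
Theorem~\ref{thm:signs} gives $\|\E S^d\|\le\kappa_{n,d}\|V\|^m$. Hence $\lambda\le2\kappa_{n,d}$.\qed

\subsection{Proof of Proposition~\ref{prop:centered}}

Split each $L^2(\Omega_i)$ into the constants and the functions of mean zero. Write $\psi=\sum_B\psi_B$, where $B$ is the set of coordinates of the second kind. Let $P_j$ project onto the components with $|B|=j$. The operator $S$ changes $j$ by at most one, and $\|P_jSP_j\|\le j$. For $\psi=P_j\psi$, the Cauchy--Schwarz inequality and \eqref{eq:free} give
\[
\|P_{j+1}S\psi\|^2=\sum_{|B|=j+1}\Big\|\sum_{i\in B}X_i\psi_{B\setminus\{i\}}\Big\|^2\le(j+1)v\|\psi\|^2 .
\]
The adjoint block has the same norm.

So the block norms of $S$ are bounded by the entries of the tridiagonal matrix $L$ with $L_{jj}=j$ and $L_{j,j+1}=L_{j+1,j}=\sqrt{(j+1)v}$. By the Charlier recurrence, $L$ is the Jacobi matrix of $\Pi_v-v$. Since $Su=P_1Su$ and $Le_0=\sqrt v\,e_1$,
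\[
\|S^mu\|^2\le\|Su\|^2\,\|L^{m-1}e_1\|^2=\ip u{Vu}\,\frac{\E(\Pi_v-v)^d}{v}.
\]
Centered Bernoulli variables with total variance $v$ and vanishing success probability attain the constant as $n\to\infty$.\qed

\section{Conclusion}

In the semidefinite order, IID majorization fails for general symmetric matrix summands. When $v+d/2\le n+1$, its exact replacement is $W(n,v,d)$. For Rademacher series, equal scalar coefficients remain extremal for all $n$ and all even $d\le k$.

We have not determined the optimal bound for a given $n$ when $v+d/2>n+1$, or when the summands are only centered. We do not know whether the factor $2$ in Corollary~\ref{cor:schatten} can be removed. Finally, our construction enlarges the moment in one direction only. It leaves open whether \eqref{eq:iid} holds for matrices when $\E S^d$ is measured by its normalized trace.

\end{document}
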